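# A Sharp Local Stability Threshold for Semi-Unbalanced Neural Barycenter Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The U-NOTB solver of Gazdieva et al. (2025) estimates robust barycenters by training potentials and transport maps against each other. The potentials see each input point through an acceptance weight, while the maps are trained on unweighted points. We determine the effect of this mismatch for the KL penalty, deterministic maps and population gradient steps of constant size. If the weights at a nondegenerate solution vary by a factor $\kappa$, one inequality involving $(\sqrt\kappa-1)^2/(4\sqrt\kappa)$ guarantees local convergence for small steps. We prove that this threshold is sharp. We also give a planar two-class problem whose true solution the model represents exactly, yet training fails to converge from almost every initialization. This holds for every number of inner steps and all step sizes for which the inner loop contracts. Finally, every smooth finite-dimensional map architecture that represents the identity with a nonzero parameter derivative is unstable for suitable potentials and inputs, under arbitrarily mild class imbalance.

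## 1 Introduction

Optimal transport (OT) barycenters average distributions that come from different sources (Agueh & Carlier, 2011). Real sources contain outliers and disagree on class proportions. Gazdieva et al. (2025) therefore let each source be reweighted before it is transported. They solve the resulting *semi-unbalanced* problem with a neural max-min method, U-NOTB.

Their guarantee is conditional: under strong convexity, small duality gaps imply accurate plans. It does not say that training makes the gaps small. The authors report that training can diverge, suggest adversarial optimization as the cause, and leave the question open.

We study one particular step of their algorithm. The maps minimize a simplified loss from which the acceptance weights have been removed. Over all measurable maps, the simplified and original losses have the same minimizers. Their gradient dynamics differ, however, and this limits any convergence theorem for the method.

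We make the following **contributions**, all in the setting of §2.

1. We derive a condition for local convergence with small steps, valid for general smooth costs and any number of sources (§4.1).
2. We show that its threshold cannot be improved, and give an example in which almost every run fails to converge (§4.2, §5.1).
3. We show that local instability can occur for essentially any finite-dimensional smooth map architecture representing the identity (§4.3). It can also be caused by an arbitrarily small mass of correctly rejected outliers (§5.2).
4. Among smooth increasing transformations of the pointwise map loss, only the one that restores the weights is always locally stable (§5.3).

**Notations.** The index $k$ ranges over $1,\dots,K$, and the weights $\lambda_k>0$ sum to one. We write $T_\#$ for push-forward and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of vector-valued $L^2(\mu)$. When $K=2$, we put $\iota_1=1$ and $\iota_2=-1$.

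## 2 Background

We recall the barycenter problem in §2.1 and the solver in §2.2. In §2.3 we state our assumptions.

### 2.1 Semi-unbalanced barycenters

Let $\mathbb P_k$ be compactly supported probability measures and let $c_k(x,y)$, $y\in\mathbb R^D$, be costs. Fix $\tau>0$. The barycenter problem with the KL penalty is

$$\mathcal L^*=\inf\ \sum_k\lambda_k\Big[\int c_k\,d\gamma_k+\tau\,\mathrm{KL}\big((\gamma_k)_x\,\|\,\mathbb P_k\big)\Big].$$

The infimum is over probability measures $\gamma_k$ with a common second marginal $\mathbb Q$.

Potentials $f_k$ are *congruent* if $\sum_k\lambda_kf_k$ equals a constant $m$. For congruent potentials and maps $T_k$, define

$$g_k(x)=c_k(x,T_k(x))-f_k(T_k(x)),\qquad \mathcal L=m+\tau\sum_k\lambda_k\int\big(1-e^{-g_k/\tau}\big)\,d\mathbb P_k. \tag{1}$$

Gazdieva et al. (2025) maximize $\mathcal L$ over the potentials and minimize it over the maps. Their error bound involves the duality gap $\delta_2=\mathcal L^*-\inf_T\mathcal L$, where the infimum is over all measurable maps.

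### 2.2 The training procedure

Parametrize the maps as $T_k(\omega_k,\cdot)$ and the potentials as $f_k(\theta,\cdot)$, congruent for every $\theta$. All parameters are finite-dimensional, and $\theta$ also determines $m$. For a $C^2$ function $\ell$ with $\ell'>0$, put $\mathcal J_k=\int\ell(g_k)\,d\mathbb P_k$. One iteration is

$$\theta\leftarrow\theta+a\nabla_\theta\mathcal L,\qquad\text{then }N_T\text{ times}\qquad\omega_k\leftarrow\omega_k-b\nabla_{\omega_k}\mathcal J_k. \tag{2}$$

Two choices of $\ell$ matter most.

- **U-NOTB** uses $\ell(t)=t$. This is Algorithm 1 of Gazdieva et al. (2025) with population gradients.
- The **weighted update** uses $\ell(t)=-\tau e^{-t/\tau}$, so the maps descend the original objective (1).

We call $r=N_Tb/a$ the *time-scale ratio*. "For small steps" means for all sufficiently small $a,b$, with $N_T$ and $r$ fixed.

### 2.3 Computational setup

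Costs, potentials and maps are assumed to be $C^2$ near the points considered. We study the most favorable case, in which the model contains a true solution.

Call $(\theta^*,\omega^*)$ an **exact point** if the corresponding $f_k^*,T_k^*,g_k^*$ satisfy two conditions.

- **(E1)** For $x\in\operatorname{supp}\mathbb P_k$, the point $T_k^*(x)$ minimizes $y\mapsto c_k(x,y)-f_k^*(y)$, and the Hessian $H_k(x)$ there is positive definite.
- **(E2)** With the *acceptance weights* $w_k=e^{-g_k^*/\tau}$ and $\mu_k=w_k\mathbb P_k$, all the measures $T^*_{k\#}\mu_k$ equal one probability measure $\mathbb Q^*$.

The plans $(\mathrm{Id},T_k^*)_\#\mu_k$ then have primal value $\mathcal L(\theta^*,\omega^*)$. By (E1) and weak duality, they are optimal and $\mathbb Q^*$ is a barycenter.

An exact point is *locally attracting* if all nearby runs of (2) converge to it. It is *unstable* if the derivative of one iteration there has an eigenvalue of modulus greater than one. Almost every nearby run then leaves a fixed neighborhood of the point (Lemma 3).

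## 3 Related Works

**Neural OT solvers.** U-NOTB extends the balanced solver of Kolesov et al. (2024). Its unweighted map loss also appears in the two-marginal solver of Choi et al. (2023). Earlier analyses of max-min OT focus on spurious solutions and degenerate saddle points (Korotin et al., 2023; Chu et al., 2026; Selitskiy & Millard, 2026). In our examples, the pointwise inner problems at the solution are strongly convex, so the optimal potentials admit no spurious maps. Nguyen et al. (2024) prove convergence results for different semi-unbalanced barycenter algorithms on Gaussians.

**Gradient play.** In zero-sum games, nondegenerate saddle points attract descent-ascent with small steps. Strict local minimax points do so under sufficient time-scale separation (Jin et al., 2020; Fiez & Ratliff, 2021). This covers the case $\kappa=1$ below. U-NOTB is a general-sum game, and such games can have repelling Nash equilibria (Mazumdar et al., 2020). We are not aware of an earlier stability threshold or divergence example for the unweighted map loss.

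**Off-policy learning.** The closest mechanism is the divergence of off-policy temporal-difference learning, which also comes from projecting under the wrong measure (Baird, 1995; Tsitsiklis & Van Roy, 1997; Kolter, 2011). Our Lemma 4 is a variant of the Kantorovich inequality (Horn & Johnson, 2013). The passage from instability to almost-everywhere non-convergence follows the strategy of Lee et al. (2019).

## 4 Main Results

In §4.1 we state the stability condition. We show that it is sharp in §4.2 and turn to general architectures in §4.3. All proofs are in Appendix A.

### 4.1 Deriving the stability condition

Fix an exact point. To first order, the maps are trained under $\nu_k=\ell'(g_k^*)\,\mathbb P_k$, while the potentials are trained under $\mu_k$. We measure the mismatch by

$$\kappa=\max_k\frac{\sup\,d\nu_k/d\mu_k}{\inf\,d\nu_k/d\mu_k},\qquad\alpha(\kappa)=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},$$

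with extrema over $\operatorname{supp}\mathbb P_k$. For U-NOTB, $\kappa$ is the largest ratio of two acceptance weights within a source. For the weighted update, $\kappa=1$.

A direction $\vartheta$ for $\theta$ changes the potentials by $\varphi_k=\partial_\theta f_k(\theta^*,\cdot)\vartheta$. A direction $\xi_k$ for $\omega_k$ changes the map by $J_k\xi_k$, where $J_k=\partial_\omega T_k(\omega_k^*,\cdot)$. Set

$$U_k\xi_k=H_k^{1/2}J_k\xi_k,\qquad V_k\vartheta=H_k^{-1/2}\,(\nabla\varphi_k)\circ T_k^*,\qquad A_k=\int J_k^\top H_kJ_k\,d\nu_k,$$

$$\mathcal E_0(\vartheta)=\frac1\tau\sum_k\lambda_k\|\varphi_k\|_{\mathbb Q^*}^2,\qquad\mathcal E_1(\vartheta)=\sum_k\lambda_k\|V_k\vartheta\|_{\mu_k}^2.$$

Thus $\mathcal E_0$ measures how much $\vartheta$ changes the weights, and $\mathcal E_1$ measures how far it moves the pointwise minimizers.

The exact point is *nondegenerate* if $\mathcal E_0$ and all $A_k$ are positive definite. A step $b$ is *admissible* if $0<b\max_k\|A_k\|<2$, the usual stability condition for the inner loop.

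We say that the maps *track* the potentials if $\operatorname{range}V_k\subset\operatorname{range}U_k$ for every $k$. They can then follow the pointwise minimizers to first order. The *tracking rate* is $\zeta=\min_k\lambda_{\min}(A_k)$ in this case, and $\zeta=0$ otherwise.

**Theorem 1 (Local convergence).** *Suppose that a nondegenerate exact point satisfies*

$$\alpha(\kappa)\,\mathcal E_1(\vartheta)<\mathcal E_0(\vartheta)+r\zeta\,|\vartheta|^2\qquad\text{for all }\vartheta\ne0. \tag{3}$$

*Then it is locally attracting for small steps.*

**Corollary 1.** *In each of the following cases, a nondegenerate exact point is locally attracting for small steps, whatever the values of $N_T$ and $r$.*

*(a) The weighted update is used.*

*(b) U-NOTB is used and*

$$\tau\Lambda\sinh^2\!\big(\Omega/4\tau\big)<\beta.$$

*Here $H_k\succeq\beta I$, each $g_k^*$ has oscillation at most $\Omega$ on $\operatorname{supp}\mathbb P_k$, and $\sum_k\lambda_k\|\nabla\varphi_k\|_{\mathbb Q^*}^2\le\Lambda\sum_k\lambda_k\|\varphi_k\|_{\mathbb Q^*}^2$ for every $\vartheta$.*

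### 4.2 The threshold cannot be improved

For any $\tau,\sigma>0$ and $\kappa>1$, §5.1 constructs two absolutely continuous planar inputs with linearly parametrized potentials and maps. Each model there has a nondegenerate exact point at which the pointwise inner problems are $\frac12$-strongly convex. For U-NOTB, condition (3) becomes

$$\alpha(\kappa)<\sigma+r\zeta.$$

**Theorem 2 (Sharpness and non-convergence).** *Run U-NOTB on the example of §5.1.*

*(a) Let $\alpha(\kappa)>\sigma$ and use the one-parameter maps, for which $\zeta=0$. Fix any $N_T\ge1$, any $a>0$ and any admissible $b$. For Lebesgue-almost every initialization, the iterates do not converge and $\delta_2$ does not tend to zero. This includes the step $b=1$, which minimizes $\mathcal J_k$ exactly.*

*(b) In the situation of (a), replace the potentials by any $C^2$ congruent parametrization that represents the same $f_k^*$ and has a direction with $\varphi_k(y)=\iota_ky_1$. The exact point is unstable for the same $N_T,a,b$.*

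*(c) Let $r,\zeta>0$ and $\alpha(\kappa)>\sigma+r\zeta$. Use the two-parameter maps, which track the potentials at rate $\zeta$. If their scale $G$ is large enough, the exact point is unstable for small steps with ratio $r$.*

Part (a) shows that the conditional guarantee of Gazdieva et al. (2025) cannot be turned into a general convergence guarantee by tuning $N_T$ or the step sizes. Part (b) applies, for instance, to any smooth potential network that represents $f_k^*$ and has a trainable linear skip connection.

In part (c), the simplified loss has the correct minimizers to first order. Even so, a guarantee for small steps needs a time-scale ratio of order $\sqrt\kappa$ when $\sigma$ and $\zeta$ are fixed. By Corollary 1(a), the weighted update is locally stable on the models of (a) and (c) at every ratio.

### 4.3 General map architectures

The maps in Theorem 2 are very simple. Enlarging them does not remove the worst case.

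**Theorem 3 (Instability for any architecture).** *Let $O\subset\mathbb R^D$ be open. Let $T(\omega,x)$, $\omega\in\mathbb R^p$, be $C^2$ near $\{\omega^*\}\times O$, with $T(\omega^*,x)=x$ on $O$ and $\partial_\omega T(\omega^*,\cdot)\not\equiv0$ there. Use this architecture for two sources with equal weights and quadratic cost.*

*For every $\tau,\varepsilon>0$, there are absolutely continuous inputs in $O$ with*

$$(1+\varepsilon)^{-1}\le d\mathbb P_1/d\mathbb P_2\le1+\varepsilon$$

*and a four-parameter linear family of potentials with the following property. The model has an exact point that is unstable under U-NOTB for every $N_T$, every $a>0$ and every admissible $b$.*

The inputs use at most $p+1$ classes. Both they and the potentials depend on the architecture.

## 5 Examples

Throughout this section, $K=2$, $\lambda_1=\lambda_2=\frac12$ and $c_k(x,y)=\frac12|x-y|^2$. In every example, the true solution only reweights the classes, and the optimal maps are the identity.

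### 5.1 Class imbalance

**Inputs.** Put $l=\sqrt{3\tau\sigma}$. Let $\rho_+$ be uniform on $[-l,l]\times[L,L+1]$, and let $\rho_-$ be its reflection in the horizontal axis. With $p_+=\kappa/(1+\kappa)$ and $p_-=1/(1+\kappa)$, take

$$\mathbb P_1=p_+\rho_++p_-\rho_-,\qquad\mathbb P_2=p_-\rho_++p_+\rho_-.$$

**Potentials.** Fix a smooth odd function $\chi$ equal to $1$ on $[\frac12,\infty)$. For $\theta=(m,\theta_1,\theta_2)$, let

$$f_k(y)=m+\iota_k\big(\theta_1\chi(y_2/L)+\theta_2y_1\big).$$

Choose $L$ with $L^2\ge\tau\|\chi''\|_\infty\log\kappa$.

**Maps.** For a point $x$ of source $k$, let $j=\operatorname{sign}(\iota_kx_2)$, so that $j=+$ marks its majority class. Put $u_\pm=\pm(2p_\pm)^{-1/2}$. The one-parameter maps are

$$T_k(x)=x+\iota_k\,\omega_k\,u_j\,e_1.$$

For $G\ge\zeta>0$, the two-parameter maps are

$$T_k(x)=x+\iota_k\big(\sqrt G\,\omega_{k1}u_j+\sqrt\zeta\,\omega_{k2}|u_j|\big)e_1.$$

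**Solution.** The exact point is $\omega=0$, $\theta_2=0$, $\theta_1=-\frac\tau2\log\kappa$ and $m=-\frac\tau2\log(4p_+p_-)$. Its barycenter is $\frac12(\rho_++\rho_-)$.

**Why it is unstable.** A small positive $\theta_2$ asks the first map to move points to the right. With one parameter, the best unweighted response moves the majority slightly right and the minority much further left. After reweighting, the two classes count equally, so the accepted points have moved left on average. The potential then asks for a still larger move to the right. For class proportions $90\%/10\%$, we have $\alpha=\frac13$, and Theorem 2(a) applies whenever $l^2<\tau$.

### 5.2 Rejected outliers

Work on the line with translations $T_k(x)=x+\omega_k$. Let the inliers be uniform on $[0,2]$ and the outliers uniform on $[-L-2,-L]$. The outliers have mass $\varepsilon$ in the first source and $e^{-L}$ in the second. Use the potentials

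$$f_k(y)=m+\iota_k\big(\theta_0+\theta_1\chi(y/L)+\theta_2y^2/2\big),$$

where now $\chi$ is smooth, equal to $1$ on $(-\infty,-\frac12]$ and equal to $0$ on $[-\frac14,\infty)$.

Without the outliers, the feature $\chi$ can be dropped and $\kappa=1$, so Theorem 1 applies.

**Proposition 1.** *Fix $\tau>0$ and $\varepsilon\in(0,1)$. For all large $L$, this model has an exact point whose barycenter gives the outliers mass $O(e^{-L/2})$. Under U-NOTB, that point is unstable for every $N_T$, every $a>0$ and every admissible $b$.*

The objective thus rejects the outliers almost completely, but they still destabilize training through the map loss.

### 5.3 Other map losses

One might hope that tempered or smoothly clipped weights would be enough.

**Proposition 2.** *Let $\ell\in C^2(\mathbb R)$ with $\ell'>0$, and suppose that $\ell'(t)e^{t/\tau}$ is not constant. Then some linearly parametrized model on the line has a nondegenerate exact point that is unstable under (2) for every $N_T$, every $a>0$ and every admissible $b$.*

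Together with Corollary 1(a), this singles out the weighted update, up to a positive factor and an additive constant.

## 6 Discussion

Removing the weights from the map loss preserves the solutions of the barycenter problem, but it can make them repelling. The worst-case effect is governed exactly by $\alpha(\kappa)$, which grows as the solver reweights its inputs more strongly. Restoring the weights removes this local obstruction while keeping the training adversarial. Appendix B lists limitations and open questions.

## References

- M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- J. Choi, J. Choi, M. Kang. Generative modeling through the semi-dual formulation of unbalanced optimal transport. *NeurIPS*, 2023.
- R. Chu, J. Choi, D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110, 2026.
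- T. Fiez, L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.
- M. Gazdieva, J. Choi, A. Kolesov, J. Choi, P. Mokrov, A. Korotin. Robust barycenter estimation using semi-unbalanced neural optimal transport. *ICLR*, 2025. arXiv:2410.03974.
- R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
- C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- A. Kolesov et al. Estimating barycenters of distributions with neural optimal transport. *ICML*, 2024.
- J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.
- A. Korotin, D. Selikhanovych, E. Burnaev. Kernel neural optimal transport. *ICLR*, 2023.
- J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- E. Mazumdar, L. Ratliff, S. Sastry. On gradient-based learning in continuous games. *SIAM J. Math. Data Sci.*, 2020.
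- N.-H. Nguyen et al. On barycenter computation: semi-unbalanced optimal transport-based method on Gaussians. arXiv:2410.08117, 2024.
- A. Selitskiy, D. Millard. Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569, 2026.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.

## A Proofs

### A.1 Linearization and a test for instability

Let $F$ denote one iteration of (2). Let $U_k^\dagger$ be the adjoint of $U_k$ with respect to $L^2(\nu_k)$, so that $A_k=U_k^\dagger U_k$. Let $S$ be the symmetric matrix of $\mathcal E_0$, and define $C$ by

$$\langle C\xi,\vartheta\rangle=\sum_k\lambda_k\langle U_k\xi_k,V_k\vartheta\rangle_{\mu_k}.$$

**Lemma 1.** *At an exact point, $\nabla_\theta\mathcal L$ and $\nabla_{\omega_k}\mathcal J_k$ vanish. Their derivatives in the direction $(\vartheta,\xi)$ are $-S\vartheta-C\xi$ and $U_k^\dagger(U_k\xi_k-V_k\vartheta)$, respectively.*

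*Proof.* We have

$$\nabla_{\omega_k}\mathcal J_k=\int\ell'(g_k)\,(\partial_\omega T_k)^\top\,\nabla_y(c_k-f_k)(x,T_k(x))\,d\mathbb P_k.$$

The last factor vanishes at the exact point by (E1), so only its derivative contributes. That derivative is $H_kJ_k\xi_k-(\nabla\varphi_k)\circ T_k^*$, which gives the second formula.

Congruence gives $m=\sum_k\lambda_k\int f_k\,d\mathbb Q^*$ for every $\theta$. Hence

$$\nabla_\theta\mathcal L=\sum_k\lambda_k\Big[\int\partial_\theta f_k\,d\mathbb Q^*-\int e^{-g_k/\tau}\,(\partial_\theta f_k)\circ T_k\,d\mathbb P_k\Big].$$

By (E2), this vanishes at the exact point, and the terms containing $\partial_\theta^2f_k$ cancel in its derivative. By (E1), the derivative of $g_k$ is $-\varphi_k\circ T_k^*$. Differentiating the exponential therefore gives $-S\vartheta$. Differentiating the remaining occurrence of $T_k$ gives $-C\xi$. ∎

Call $\xi_k$ *redundant* if $U_k\xi_k=0$, and $\vartheta$ redundant if $\mathcal E_0(\vartheta)=\mathcal E_1(\vartheta)=0$. The derivatives in Lemma 1 vanish on redundant directions and take values orthogonal to them. When proving instability, we may therefore discard these directions and work on their orthogonal complement.

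Let $\Pi_k$ be the $L^2(\nu_k)$-orthogonal projection onto $\operatorname{range}U_k$. Define $M$ by

$$\langle M\vartheta,\vartheta'\rangle=\langle S\vartheta,\vartheta'\rangle+\sum_k\lambda_k\langle\Pi_kV_k\vartheta,V_k\vartheta'\rangle_{\mu_k}.$$

**Lemma 2.** *If $\det M<0$ after redundant directions are discarded, the exact point is unstable for every $N_T$, every $a>0$ and every admissible $b$.*

*Proof.* Put $Y\vartheta=(A_k^{-1}U_k^\dagger V_k\vartheta)_k$ and $R=\operatorname{diag}\big((I-bA_k)^{N_T}\big)$. Then $M=S+CY$, and admissibility gives $I-R\succ0$. By Lemma 1, $DF$ acts as

$$\vartheta^+=\vartheta-a(S\vartheta+C\xi),\qquad\xi^+=R\xi+(I-R)Y\vartheta^+.$$

In $I-DF$, subtract $(I-R)Y$ times the first block row from the second. With $n=\dim\vartheta$, this gives

$$\det(I-DF)=\det\begin{pmatrix}aS&aC\\-(I-R)Y&I-R\end{pmatrix}=a^n\det(I-R)\det M<0.$$

The polynomial $\det(zI-DF)$ is positive for large real $z$, so it has a root greater than one. ∎

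**Lemma 3.** *An unstable fixed point of a $C^1$ map has a neighborhood $W$ such that the points whose forward orbits stay in $W$ form a null set.*

*Proof.* This is the standard cone argument. Let $F'$ be the derivative at the fixed point. Split the space into invariant subspaces $E_-\oplus E_+$ for the eigenvalues of modulus at most one and greater than one. Choose norms on them and numbers $1<s<s'$ so that $F'$ has norm at most $s$ on $E_-$ and expands by at least $s'$ on $E_+$. Use the maximum norm on the sum. Let $W$ be a closed ball about the fixed point on which $\|DF-F'\|\le(s'-s)/2$.

Suppose the difference $d$ of two points of $W$ satisfies $|d_+|\ge|d_-|$. Then the difference $d'$ of their images satisfies

$$|d'_+|\ge\tfrac{s+s'}2|d_+|\ge|d'_-|.$$

So two distinct points on one translate of $E_+$ cannot both stay in $W$ forever. The set in question is closed, and it is null by Fubini's theorem. ∎

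### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 4.** *Let $\varrho=d\nu/d\mu$ be positive with $\sup\varrho\le\kappa\inf\varrho$. If complex vector fields $v,n\in L^2(\mu)$ satisfy $\operatorname{Re}\langle v-n,n\rangle_\nu\ge0$, then*

$$\operatorname{Re}\langle n,v\rangle_\mu\le(1+\alpha(\kappa))\|v\|_\mu^2.$$

*Proof.* Rescale $\nu$ so that $\kappa^{-1/2}\le\varrho\le\kappa^{1/2}$. Add the hypothesis to the left side and complete the square:

$$\operatorname{Re}\langle n,v\rangle_\mu\le\int\big[(1+\varrho)\operatorname{Re}(n\cdot\bar v)-\varrho|n|^2\big]d\mu\le\int\frac{(1+\varrho)^2}{4\varrho}|v|^2\,d\mu.$$

On this interval, $(1+\varrho)^2/(4\varrho)\le1+\alpha(\kappa)$. ∎

*Proof of Theorem 1.* By Lemma 1, $DF=I+N_Tb\,\mathcal A+O(b^2)$, where

$$\mathcal A(\vartheta,\xi)=\Big(-\tfrac1r(S\vartheta+C\xi),\ \big(U_k^\dagger V_k\vartheta-A_k\xi_k\big)_k\Big).$$

It suffices to show that every eigenvalue of $\mathcal A$ has negative real part. The spectral radius of $DF$ is then less than one for small steps.

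Suppose that $\mathcal A(\vartheta,\xi)=z(\vartheta,\xi)$ with $\operatorname{Re}z\ge0$ and $(\vartheta,\xi)\ne0$. Since $A_k\succ0$, we have $\vartheta\ne0$. Extend all forms to Hermitian forms; inequality (3) remains valid.

Put $v_k=V_k\vartheta$ and $u_k=U_k\xi_k$. The eigenvalue equations give $u_k=U_k(z+A_k)^{-1}U_k^\dagger v_k$ and

$$rz|\vartheta|^2+\mathcal E_0(\vartheta)+\mathcal E_1(\vartheta)=\sum_k\lambda_k\langle v_k-u_k,v_k\rangle_{\mu_k}. \tag{4}$$

**Part 1. The case $z\ne0$.** The operator $\Gamma_k=U_kU_k^\dagger$ is positive semidefinite on $L^2(\nu_k)$, and $v_k-u_k=z(z+\Gamma_k)^{-1}v_k$. Define

$$n_k=\frac{z+\zeta}{z}(v_k-u_k)=(z+\zeta)(z+\Gamma_k)^{-1}v_k.$$

If $\zeta>0$, then $v_k$ and $n_k$ lie in $\operatorname{range}U_k$, where $\Gamma_k\succeq\zeta$. If $\zeta=0$, this operator inequality holds everywhere. In both cases,

$$\operatorname{Re}\langle v_k-n_k,n_k\rangle_{\nu_k}=\operatorname{Re}\Big(\frac1{z+\zeta}\Big)\,\langle(\Gamma_k-\zeta)n_k,n_k\rangle_{\nu_k}\ge0.$$

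Multiply (4) by $(z+\zeta)/z$ and take real parts. Since $\operatorname{Re}z\ge0$ and $\operatorname{Re}(1/z)\ge0$, Lemma 4 gives

$$r\zeta|\vartheta|^2+\mathcal E_0+\mathcal E_1\le\sum_k\lambda_k\operatorname{Re}\langle n_k,v_k\rangle_{\mu_k}\le(1+\alpha(\kappa))\,\mathcal E_1.$$

This contradicts (3).

**Part 2. The case $z=0$.** Now $u_k=\Pi_kv_k$. If $\zeta>0$, then $u_k=v_k$, and (4) contradicts $\mathcal E_0\succ0$. If $\zeta=0$, apply Lemma 4 to $n_k=v_k-u_k$, which is $\nu_k$-orthogonal to $v_k-n_k$. Then (4) gives $\mathcal E_0\le\alpha(\kappa)\mathcal E_1$, again contradicting (3). ∎

*Proof of Corollary 1.* In (a), $\alpha(1)=0$. In (b), $\kappa\le e^{\Omega/\tau}$, so $\alpha(\kappa)\le\sinh^2(\Omega/4\tau)$. Also, (E2) gives $\mathcal E_1\le(\tau\Lambda/\beta)\mathcal E_0$. In both cases (3) follows. ∎

### A.3 Mixtures of separated classes

All remaining proofs use one computation, in the setting of §5. Let $\rho_j$ be uniform distributions on finitely many disjoint compact convex bodies, and let $\mathbb P_k=\sum_j\pi_{kj}\rho_j$ with $\pi_{kj}>0$. Put

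$$Z=\sum_j\sqrt{\pi_{1j}\pi_{2j}},\qquad q_j=\sqrt{\pi_{1j}\pi_{2j}}\,/Z.$$

Consider potentials $f_k=m+\iota_k(h+\theta_2\phi)$, where $\phi$ is a fixed smooth function. The function $h$ ranges over the span $\mathcal H$ of finitely many smooth features. These features are constant near each class and linearly independent on the union of the classes.

**Lemma 5.** *Suppose that the maps represent the identity. Suppose also that some $h^*\in\mathcal H$ equals $\frac\tau2\log(\pi_{2j}/\pi_{1j})$ near each class $j$ and has $\|\nabla^2h^*\|_\infty\le\frac12$.*

*Then $T_k^*=\mathrm{Id}$ and $f_k^*=-\tau\log Z+\iota_kh^*$ form an exact point, with $H_k=I$ and $\mu_1=\mu_2=\mathbb Q^*=\sum_jq_j\rho_j$. Moreover, $\det M$ has the sign of*

$$\Delta=\frac1\tau\min_{h\in\mathcal H}\|\phi-h\|_{\mathbb Q^*}^2+\frac12\sum_{k=1}^2\langle\Pi_k\nabla\phi,\nabla\phi\rangle_{\mathbb Q^*}. \tag{5}$$

*Proof.* The function $y\mapsto\frac12|x-y|^2-f_k^*(y)$ is $\frac12$-strongly convex. For $x$ in a class, its gradient vanishes at $y=x$ and its Hessian there is $I$. This proves (E1). On class $j$ we have $w_k=e^{f_k^*/\tau}=q_j/\pi_{kj}$, which proves (E2).

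For a direction $(m,h,\theta_2)$,

$$\mathcal E_0=\frac{m^2+\|h+\theta_2\phi\|_{\mathbb Q^*}^2}\tau,\qquad V_k\vartheta=\iota_k\theta_2\nabla\phi.$$

So $M$ differs from $S$ only in the diagonal entry for $\theta_2$. The block for $(m,h)$ is positive definite, and its Schur complement is (5). ∎

### A.4 Proof of Theorem 2

Lemma 5 applies with $\phi(y)=y_1$ and gives the exact point stated in §5.1. The weights are $1/(2p_j)$, so their ratio is $\kappa$.

Write $\mathbb E_p$ and $\mathbb E_q$ for averages over $j=\pm$ with weights $p_j$ and $\frac12$, and put $\alpha=\alpha(\kappa)$. Direct computation gives

$$\mathbb E_pu^2=1,\qquad\mathbb E_p[u|u|]=0,\qquad\mathbb E_pu\cdot\mathbb E_qu=-\alpha,\qquad\mathbb E_p|u|\cdot\mathbb E_q|u|=1+\alpha. \tag{6}$$

For $\vartheta=(\vartheta_0,\vartheta_1,\vartheta_2)$, we have $\mathcal E_0=(\vartheta_0^2+\vartheta_1^2)/\tau+\sigma\vartheta_2^2$ and $\mathcal E_1=\vartheta_2^2$.

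The one-parameter maps have $A_k=1$ and do not track the potentials, because $u$ is not constant. The two-parameter maps have $A_k=\operatorname{diag}(G,\zeta)$ and do track them. This verifies the description in §4.2.

**Part 1. Proof of (a).** By (5) and (6), $\Delta=\sigma-\alpha<0$, so the exact point is unstable by Lemma 2.

*It is the only fixed point.* For a point of source $k$ in class $j$,

$$g_k=\tfrac12\omega_k^2u_j^2-m-j\theta_1-\theta_2(\iota_kx_1+\omega_ku_j).$$

Put $B=\mathbb E_pu$ and $R=(1-b)^{N_T}\in(-1,1)$. The inner loop is exactly

$$\omega_k\leftarrow R\omega_k+(1-R)B\theta_2. \tag{7}$$

Let $\Psi(t)=\log\big(\sinh(lt)/(lt)\big)$ be the log-Laplace transform of $x_1$. Then $\mathcal L=m+\tau-\frac\tau2\sum_{k,j}W_{kj}$, where

$$W_{kj}=p_j\exp\Big(\frac{m+j\theta_1+\theta_2\omega_ku_j-\frac12\omega_k^2u_j^2}{\tau}+\Psi(\theta_2/\tau)\Big).$$

At a fixed point, (7) gives $\omega_1=\omega_2=B\theta_2$, so $W_{1j}=W_{2j}$. The equations $\partial_m\mathcal L=\partial_{\theta_1}\mathcal L=0$ then force $W_{kj}=\frac12$. By (6), the remaining equation is

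$$0=\partial_{\theta_2}\mathcal L=\alpha\theta_2-\Psi'(\theta_2/\tau).$$

The inequality $|\coth t-1/t|\le|t|/3$ gives $|\Psi'(\theta_2/\tau)|\le\sigma|\theta_2|$. Since $\alpha>\sigma$, we get $\theta_2=0$, and the fixed point is the exact point.

*Convergent runs form a null set.* Suppose first that $R\ne0$. The map $F$ is real analytic on $\mathbb R^5$, and

$$\det DF=R^2\det(I+a\nabla_\theta^2\mathcal L)\longrightarrow R^2\qquad\text{as }m\to-\infty.$$

So this determinant vanishes only on a null set, and $F$ is a local diffeomorphism elsewhere. Preimages of null sets under $F$ are therefore null.

A convergent run must converge to the unique fixed point, so it eventually enters the null set of Lemma 3. The initializations of such runs lie in a countable union of null sets.

If $R=0$, then $\omega_k=B\theta_2$ after the first iteration, and $\theta$ evolves by an analytic map of $\mathbb R^3$. Its derivative at $\theta^*$ is $I-aM$, which has the eigenvalue $1+a(\alpha-\sigma)>1$. Its Jacobian determinant tends to one as $m\to-\infty$, and so does that of the first $\theta$-update for each fixed initial $\omega$. The preceding argument and Fubini's theorem give the same conclusion.

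*The gap does not vanish.* The identity maps are competitors in the definition of $\delta_2$, so $\delta_2\ge\mathcal L^*-\mathcal L(\theta,0)$. The function $\mathcal L(\cdot,0)$ is strictly concave and attains its maximum $\mathcal L^*$ at $\theta^*$. Thus $\delta_2\to0$ implies $\theta\to\theta^*$, and then $\omega\to0$ by (7). We have just shown that this happens only for a null set of initializations.

**Part 2. Proof of (b).** If $\mathcal E_0(\vartheta)=0$, then $\varphi_k$ and its gradient vanish on both rectangles, so $\vartheta$ is redundant. We may therefore assume $\mathcal E_0\succ0$.

Congruence gives $\nabla\varphi_2=-\nabla\varphi_1$. Define linear forms $d$ and $e$ by

$$\int\partial_{y_1}\varphi_1\,d\rho_\pm=d(\vartheta)\pm e(\vartheta).$$

Since $A_k=1$,

$$\langle\Pi_kV_k\vartheta,V_k\vartheta'\rangle_{\mu_k}=\big(d(\vartheta)\mathbb E_pu+\iota_ke(\vartheta)\mathbb E_p|u|\big)\big(d(\vartheta')\mathbb E_qu+\iota_ke(\vartheta')\mathbb E_q|u|\big).$$

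The mixed terms cancel on averaging over $k$. By (6), $M$ is then the symmetric matrix of the form

$$\mathcal E_0+(1+\alpha)e^2-\alpha d^2.$$

This form is positive definite on the hyperplane $d=0$. It equals $\sigma-\alpha<0$ in the direction $\varphi_k=\iota_ky_1$. So $M$ has one negative eigenvalue and all the others are positive. Lemma 2 applies.

**Part 3. Proof of (c).** The subspace $\{\vartheta_0=\vartheta_1=0,\ \xi_1=\xi_2\}$ is invariant under $\mathcal A$. Eliminate $\xi$ from the eigenvalue equations and use (6). A number $z$ with $\operatorname{Re}z>0$ is an eigenvalue whenever

$$rz+\sigma-\frac{\alpha G}{z+G}+\frac{(1+\alpha)\zeta}{z+\zeta}=0.$$

As $G\to\infty$, the left side converges locally uniformly on the right half-plane to

$$\frac{rz^2+(r\zeta+\sigma-\alpha)z+(1+\sigma)\zeta}{z+\zeta}.$$

The roots of the numerator have sum $(\alpha-\sigma-r\zeta)/r>0$, so one of them has positive real part. By Hurwitz's theorem, $\mathcal A$ has an eigenvalue with positive real part for all large $G$. Then $DF=I+N_Tb\,\mathcal A+O(b^2)$ has spectral radius greater than one for small steps. ∎

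### A.5 Proof of Theorem 3

Write $J(x)=\partial_\omega T(\omega^*,x)$, and discard the directions annihilated by every $J(x)$, $x\in O$. Choose distinct points $x_1,\dots,x_n\in O$, with $n\le p$, such that

$$\Sigma=\sum_{i=1}^nJ(x_i)^\top J(x_i)\succ0.$$

By continuity, there is a further point $x_0\in O$ with $J_0=J(x_0)\ne0$.

Let $E=\{(J(x_i)\xi)_{i=0}^n\}\subset(\mathbb R^D)^{n+1}$. Let $\pi^{(t)}$ be the probability vector proportional to $(t,1,\dots,1)$, and let $\Pi^{(t)}$ be the $\pi^{(t)}$-orthogonal projection onto $E$. We take the class proportions $\pi_1=\pi^{(t^2)}$ and $\pi_2=\pi^{(1)}$, so that $q=\pi^{(t)}$.

**Part 1. A negative direction.** Put $N=J_0\Sigma^{-1}J_0^\top$. The $(0,0)$ block of $\Pi^{(t)}$ is

$$tJ_0(\Sigma+tJ_0^\top J_0)^{-1}J_0^\top=I-(I+tN)^{-1}.$$

The matrix $N$ has an eigenvalue $s>0$, and

$$\frac2{1+ts}-\frac1{1+t^2s}-\frac1{1+s}=\frac{s(t-1)^2(1-ts)}{(1+ts)(1+t^2s)(1+s)}.$$

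For every $t>1$ with $ts\ne1$, it follows that $\bar\Pi=\frac12(\Pi^{(t^2)}+\Pi^{(1)})$ differs from $\Pi^{(t)}$.

Thus $\bar\Pi$ is a projection onto $E$ that is not $q$-orthogonal. There are $u\in E$ and $u'\in\ker\bar\Pi$ with $\langle u,u'\rangle_q\ne0$. For a suitable real $c$, the vector $v=u+cu'$ satisfies

$$\langle\bar\Pi v,v\rangle_q=\|u\|_q^2+c\langle u,u'\rangle_q<0.$$

**Part 2. Inputs and potentials.** Fix a smooth compactly supported function $\chi$ equal to $1$ near $x_0$ and $0$ near the other points. Let $\mathcal H=\operatorname{span}\{1,\chi\}$. The function $h^*$ required by Lemma 5 is a constant minus $\tau(\log t)\chi$.

Choose $t>1$ so close to one that $t^2\le1+\varepsilon$, $ts\ne1$ and $\|\nabla^2h^*\|_\infty\le\frac12$. Take $v$ from Part 1, and choose a smooth $\phi$ equal to $\langle v_i,y-x_i\rangle$ near each $x_i$. Let $\rho_i$ be uniform on the ball of radius $\delta$ about $x_i$. The density ratio of the inputs lies in $[t^{-2},t^2]$.

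As $\delta\to0$, the first term of (5) is $O(\delta^2)$. The second tends to $\langle\bar\Pi v,v\rangle_q$, because $J$ is continuous and the limiting matrices $A_k$ are invertible. So $\Delta<0$ for small $\delta$, and Lemma 2 completes the proof. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $\mathcal H=\operatorname{span}\{1,\chi(\cdot/L)\}$ and $\phi(y)=y^2/2$. The two class values of $h^*$ differ by $O(L)$, so $\|(h^*)''\|_\infty=O(1/L)$. Lemma 5 applies for large $L$ and gives the outliers mass $O(e^{-L/2})$ under $\mathbb Q^*$.

The first term of (5) is $1/\tau$ times the mean within-class variance of $\phi$, which is $O(1)$. For translations, $\Pi_k\phi'$ is the mean of $\mathbb P_k$. The mean of $\mathbb P_1$ is $1-\varepsilon(L+2)$, while those of $\mathbb P_2$ and $\mathbb Q^*$ are $1+O(Le^{-L/2})$. Hence

$$\Delta=-\varepsilon L/2+O(1),$$

and Lemma 2 applies for large $L$. ∎

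*Proof of Proposition 2.* The function $\ell'(t)e^{t/\tau}$ is continuous and not constant, so it takes different values at some $t_1>0>t_2$. Put $s_j=e^{-t_j/\tau}$. Since $s_1<1<s_2$, there is a positive probability vector $\pi_1$ with $\sum_js_j\pi_{1j}=1$. Let $\pi_{2j}$ be proportional to $s_j^2\pi_{1j}$, so that $q_j=s_j\pi_{1j}$.

Place two classes of width $\delta$ at centers $x_1,x_2$. Let $\mathcal H$ be spanned by $1$ and a smooth step between them. If the centers are far enough apart, Lemma 5 applies.

On class $j$ we have $g_1^*=t_j$, so $\nu_1$ gives it mass $\ell'(t_j)e^{t_j/\tau}q_j$. The normalized vector $\bar\nu$ of these masses differs from $q$. Choose $v\in\mathbb R^2$ with $\mathbb E_qv>0>\mathbb E_{\bar\nu}v$, and let $\phi(y)=v_j(y-x_j)$ near $x_j$.

Let $T_1$ range over translations and fix $T_2=\mathrm{Id}$, so that $\Pi_2=0$. The exact point is nondegenerate, and

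$$\Delta=O(\delta^2)+\tfrac12\,\mathbb E_{\bar\nu}v\cdot\mathbb E_qv<0$$

for small $\delta$. Lemma 2 applies. ∎

## B Limitations and Future Research Directions

Our results concern the KL penalty, deterministic maps and population gradient steps of constant size. They do not cover mini-batch noise or Adam, both of which Gazdieva et al. (2025) use. We prove that the unweighted loss can cause non-convergence, but not that it caused the failures observed in their experiments.

Theorem 1 is local and needs small steps and nondegeneracy. Its sharpness is a worst-case statement: a particular model may violate (3) and still be stable. We do not decide the case of equality.

The weighted update is also guaranteed to work only locally. Its inner loss can be nonconvex even for linearly parametrized maps, and strongly rejected points contribute very little gradient. Finding a map update with a global convergence guarantee remains open.
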